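\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thv}{\boldsymbol{\theta}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremagain}{Theorem 1}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{An Elementary Proof of the Lie Algebraic Variance Formula\\
for Deep Parametrized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barren plateaus in a parametrized quantum circuit are diagnosed through the variance of its loss function. Ragone \emph{et al.} computed this variance exactly for deep circuits whose input state or observable belongs to the dynamical Lie algebra. Their derivation, like the later one by Schur orthogonality, passes through complex representation theory and needs a separate argument to exclude correlations between simple ideals. In this work, we prove their theorem in full by diagonalizing one real symmetric matrix, the covariance of the evolved observable. Its eigenspaces are ideals, so every simple ideal lies inside one of them, and a trace gives the eigenvalue. The proof needs only the invariance of the Haar measure and the spectral theorem.
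\end{abstract}

\section{Introduction}

A variational quantum algorithm tunes the gates of a circuit so as to minimize an expectation value. That value is estimated from finitely many measurements, so training is practical only if it changes appreciably with the parameters. For many circuits, its variance is exponentially small in the number of qubits, and the landscape is called a barren plateau (BP)~\cite{mcclean,review}.

Larocca \emph{et al.}~\cite{larocca} conjectured that this concentration is governed by the dimension of the circuit's dynamical Lie algebra (DLA). For observables in the DLA, the conjecture was settled independently by Fontana \emph{et al.}~\cite{fontana}, who treated gradients, and by Ragone \emph{et al.}~\cite{ragone}, who treated the loss itself. The main theorem of Ref.~\cite{ragone} writes the variance as a sum with one term for each simple ideal of the DLA. It has since been extended to observables outside the DLA~\cite{diaz,alcantara}.

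We know of two routes to the full theorem. The original one splits the loss into independent terms and evaluates each by projecting onto a Casimir element. The shorter one applies the Schur orthogonality relations, and is followed by Alc\^antara, Morais and Chaves~\cite[Corollary~8.3]{alcantara} (see also Ref.~\cite{fontana}). Both rely on the fact that a compact simple Lie algebra stays simple after complexification, and both need a further argument to show that different ideals are uncorrelated. Closest to our approach is the work of Leipold~\cite[Corollary~14.1]{leipold}, who obtains the variance on a single real irreducible sector from the fact that the covariance is scalar there. That corollary covers observables with a component in only one simple ideal.

In this work, we diagonalize the covariance on the whole DLA at once. A single commutator then shows both that it is scalar on each simple ideal and that there are no cross terms. Two of the ideas involved are classical. That a symmetric operator commuting with the adjoint action has ideals as eigenspaces is the mechanism of Schur's lemma, in the form used to prove the uniqueness of bi-invariant metrics~\cite[Sec.~7]{milnor}. Evaluating the second moment of a group orbit by a trace is standard in the theory of tight frames~\cite{vale}. Our contribution is the observation that these two steps, applied once to the entire algebra, prove the entire theorem.

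\section{Results}

\subsection{Loss function and barren plateaus}

We consider an $n$-qubit circuit $U(\thv)=\prod_{l=1}^L e^{i\theta_lH_l}$ with Hermitian generators $H_l$. Given a state $\rho$ and an observable $O$, the loss is
\begin{equation}\label{eq:loss}
\ell_{\thv}(\rho,O)=\Tr[U(\thv)\rho\,U^\dagger(\thv)O]\,.
\end{equation}
It has a BP if its variance over random parameters is in $\mathcal{O}(b^{-n})$ for some $b>1$. We never use positivity or normalization, so $\rho$ and $O$ may be any Hermitian operators. We regard such operators as vectors in a real Euclidean space, with inner product $\langle A,B\rangle=\Tr[AB]$.

\subsection{Dynamical Lie algebra}

The DLA is the real Lie algebra $\g\subseteq\mathfrak{u}(2^n)$ generated by the operators $iH_l$. As in Ref.~\cite{ragone}, the theorem is stated in terms of its decomposition into commuting ideals,
\begin{equation}\label{eq:dla}
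\g=\g_1\oplus\dots\oplus\g_{k-1}\oplus\g_k\,.
\end{equation}
Here $\g_k$ is the center, which may be zero. Each $\g_j$ with $j<k$ is simple, meaning that it is nonabelian and has no nonzero proper ideal.

For a Hermitian operator $H$, we write $H_{\g}$ and $H_{\g_j}$ for its orthogonal projections onto $i\g$ and $i\g_j$. Its $\g_j$-purity is
\begin{equation}\label{eq:purity}
\PC_{\g_j}(H)=\Tr[H_{\g_j}^2]=\sum_{a=1}^{\dim(\g_j)}\langle B_a,H\rangle^2\,,
\end{equation}
where $\{B_a\}$ is an orthonormal basis of $i\g_j$.

We adopt the depth assumption of Ref.~\cite{ragone}, namely that the circuit is a $2$-design on the components $G_j=e^{\g_j}$. Thus, in the averages of $\ell_{\thv}$ and $\ell_{\thv}^2$, one may replace $U(\thv)$ by $U=U_1\cdots U_k$, where the $U_j\in G_j$ are independent and Haar distributed. (If a group $G_j$ is not closed, we take its closure.) We need just two properties of this random unitary:
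\begin{enumerate}
\item[(a)] $U$ is a product of exponentials $e^K$ with $K\in\g$, or a limit of such products.
\item[(b)] For every $K\in\g$, both $Ue^K$ and $e^KU$ have the same distribution as $U$.
\end{enumerate}
Property (b) is Haar invariance in each factor, since $e^K=\prod_j e^{K_j}$ for $K=\sum_jK_j$ with $K_j\in\g_j$, and different groups $G_j$ commute. Both properties also hold if $U$ is drawn directly from the Haar measure on the closure of $G=e^{\g}$.

\subsection{Main result}

Our result is an elementary proof of the following theorem. The complete argument is given in the Supplemental Information.

\begin{theorem}[Ragone \emph{et al.}~\cite{ragone}, Theorem 1]\label{thm:main}
Let the circuit be a $2$-design in the above sense, with DLA as in Eq.~\eqref{eq:dla}. If at least one of $\rho$ and $O$ lies in $i\g$, then
\begin{align}
\E_{\thv}[\ell_{\thv}(\rho,O)]&=\Tr[\rho_{\g_k}O_{\g_k}]\,,\label{eq:mean}\\
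\Var_{\thv}[\ell_{\thv}(\rho,O)]&=\sum_{j=1}^{k-1}\frac{\PC_{\g_j}(\rho)\,\PC_{\g_j}(O)}{\dim(\g_j)}\,.\label{eq:var}
\end{align}
\end{theorem}

Let us explain where Eq.~\eqref{eq:var} comes from when $O\in i\g$. The loss is the inner product of $\rho_\g$ with the random vector $U^\dagger OU\in i\g$. Its variance is therefore $\langle\rho_\g,\Sigma(\rho_\g)\rangle$, where $\Sigma$ is the covariance operator of that vector. By Haar invariance, the eigenspaces of $\Sigma$ correspond to ideals of $\g$. A simple ideal cannot commute with all of them, and it is contained in any ideal with which it fails to commute. Hence, $\Sigma$ acts on $i\g_j$ as a number. Since conjugation conserves the $\g_j$-purity, that number is $\PC_{\g_j}(O)$ shared equally among $\dim(\g_j)$ directions.

\section{Discussion}

The proof shows that the variance formula is a principal component analysis of the evolved observable. The simple ideals supply the principal directions, the ratios $\PC_{\g_j}(O)/\dim(\g_j)$ are the variances along them, and $\PC_{\g_j}(\rho)$ is the weight that the state places on them. Nothing has to be checked about the types of the ideals, about whether two of them are isomorphic, or about how they act on the Hilbert space.

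We have addressed the exact formula only. Reference~\cite{ragone} also estimates how many layers are needed to approach a $2$-design, which is a separate question. When neither $\rho$ nor $O$ lies in $i\g$, the covariance still has invariant eigenspaces, but they need not be ideals, and our commutator argument does not locate them. For that setting we refer the reader to Refs.~\cite{diaz,alcantara}.

\section{Methods}

Here we compare our argument with the earlier ones and illustrate the steps that it avoids. Nothing in this section is needed for the proof.

\subsection{Comparison with earlier proofs}

(i) The Casimir route. Reference~\cite{ragone} first uses independence to split the mean and the variance over the summands of Eq.~\eqref{eq:dla}. It then shows that the Haar moment operators are orthogonal projections onto invariant tensors. For simple $\g$, the invariants in $\g\otimes\g$ are identified as the multiples of the Casimir element, using the simplicity of the complexification of $\g$ and Schur's lemma. Finally, the projection onto that element is evaluated.

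(ii) The orthogonality route. In its most economical form, this route writes the loss as a sum of matrix coefficients of the adjoint representations on the ideals $\g_j$. The result then follows from three inputs: the Schur orthogonality relations, the irreducibility of each of these representations over $\mathbb{C}$, and the inequivalence of the representations on different simple ideals, even isomorphic ones. The first input is itself proved by averaging an operator over the group, examining its invariant subspaces, and taking a trace.

(iii) The present route. We average one operator, examine its eigenspaces, and take a trace. This is about the work needed to prove the orthogonality relation for a single irreducible representation, and it yields the whole theorem. The relation between inequivalent representations and the other two inputs of (ii) are replaced by the one-line inclusion in Eq.~\eqref{eq:key}. The same inclusion removes the additional step, by independence or by inequivalence, that would be needed to assemble Theorem~\ref{thm:main} from the single-sector formula of Ref.~\cite{leipold}.

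\subsection{Examples of the steps that are avoided}

The following examples show that routes (i) and (ii) cannot simply drop their extra inputs. We write $X,Y,Z$ for the Pauli matrices.

(i) Complexification. Under rotations about $Z$, the real plane spanned by $X$ and $Y$ is irreducible, but it splits over $\mathbb{C}$. Its tensor square has two independent invariants, $X\otimes X+Y\otimes Y$ and $X\otimes Y-Y\otimes X$. A proof that finds all invariant tensors must rule out the second kind for a simple ideal. A covariance is symmetric, so we never meet this question.

(ii) Cross terms. Let $U=u\otimes u$ with $u$ Haar distributed in $\mathbb{SU}(2)$, and take $O=Z_1+Z_2$ and $\rho=|01\rangle\langle01|$. The spans of $\{X_1,Y_1,Z_1\}$ and $\{X_2,Y_2,Z_2\}$ are orthogonal, invariant and irreducible, and each gives a term of the loss with variance $1/3$. Yet the two terms cancel and the loss is identically zero. Thus, orthogonal irreducible subspaces can be correlated. Equation~\eqref{eq:key} is the place where we use that our subspaces are ideals.

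\begin{thebibliography}{99}

\bibitem{mcclean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven,
Barren plateaus in quantum neural network training landscapes,
Nat. Commun. \textbf{9}, 4812 (2018).

\bibitem{review}
M.~Larocca \emph{et al.},
A review of barren plateaus in variational quantum computing,
arXiv:2405.00781 (2024).

\bibitem{larocca}
M.~Larocca, P.~Czarnik, K.~Sharma, G.~Muraleedharan, P.~J. Coles, and M.~Cerezo,
Diagnosing barren plateaus with tools from quantum optimal control,
Quantum \textbf{6}, 824 (2022).

\bibitem{fontana}
E.~Fontana, D.~Herman, S.~Chakrabarti, N.~Kumar, R.~Yalovetzky, J.~Heredge, S.~H. Sureshbabu, and M.~Pistoia,
Characterizing barren plateaus in quantum ans\"atze with the adjoint representation,
Nat. Commun. \textbf{15}, 7171 (2024); arXiv:2309.07902.

\bibitem{ragone}
M.~Ragone, B.~N. Bakalov, F.~Sauvage, A.~F. Kemper, C.~Ortiz Marrero, M.~Larocca, and M.~Cerezo,
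A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits,
Nat. Commun. \textbf{15}, 7172 (2024); arXiv:2309.09342.

\bibitem{diaz}
N.~L. Diaz, D.~Garc\'ia-Mart\'in, S.~Kazi, M.~Larocca, and M.~Cerezo,
Showcasing a barren plateau theory beyond the dynamical Lie algebra,
arXiv:2310.11505 (2023).

\bibitem{alcantara}
P.~Alc\^antara, L.~Morais, and R.~Chaves,
A representation-theoretic framework for characterizing barren plateaus,
arXiv:2609.04462 (2026).

\bibitem{leipold}
H.~Leipold,
Dynamic observable subspaces: Fast simulation of observable quantum dynamics,
arXiv:2609.09806 (2026).

\bibitem{milnor}
J.~Milnor,
Curvatures of left invariant metrics on Lie groups,
Adv. Math. \textbf{21}, 293 (1976).

\bibitem{vale}
R.~Vale and S.~Waldron,
Tight frames and their symmetries,
Constr. Approx. \textbf{21}, 83 (2005).

\end{thebibliography}

\clearpage
\section*{Supplemental Information}

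\subsection*{Proof of Theorem 1}

We repeat the statement and then prove it from properties (a) and (b). The one theorem we quote is the spectral theorem: a finite-dimensional real inner product space is spanned by the eigenspaces of any symmetric operator on it.

\begin{theoremagain}
Let the circuit be a $2$-design, with DLA as in Eq.~\eqref{eq:dla}. If at least one of $\rho$ and $O$ lies in $i\g$, then
\[
\E_{\thv}[\ell_{\thv}(\rho,O)]=\Tr[\rho_{\g_k}O_{\g_k}]\,,\qquad
\Var_{\thv}[\ell_{\thv}(\rho,O)]=\sum_{j=1}^{k-1}\frac{\PC_{\g_j}(\rho)\,\PC_{\g_j}(O)}{\dim(\g_j)}\,.
\]
\end{theoremagain}

\begin{proof}
The exchange $(\rho,O,U)\mapsto(O,\rho,U^\dagger)$ preserves the loss $\ell=\Tr[U\rho\,U^\dagger O]$, properties (a) and (b), and both formulas. We may therefore take $O\in i\g$.

\medskip\noindent\emph{Setup.}
The summands in Eq.~\eqref{eq:dla} are orthogonal. Indeed, a simple $\g_j$ equals $[\g_j,\g_j]$, and $\Tr\bigl[[A,B]C\bigr]=\Tr\bigl[A[B,C]\bigr]=0$ for $A,B\in\g_j$ and $C$ in another summand. For $K\in\g$, conjugation by $e^K$ is the isometry $\exp([K,\cdot\,])$, so it preserves each $i\g_j$ and fixes $i\g_k$ pointwise. By (a), so does conjugation by $U^\dagger$. Hence, the random vector $\Delta=U^\dagger OU-O_{\g_k}\in i\g$ always satisfies
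\begin{equation}\label{eq:delta}
\ell=\Tr[\rho_{\g_k}O_{\g_k}]+\langle\rho_\g,\Delta\rangle\,,\qquad
\Delta_{\g_k}=0\,,\qquad
\PC_{\g_j}(\Delta)=\PC_{\g_j}(O)\quad(j<k)\,.
\end{equation}
Let $M=\E[\Delta]$, and define a symmetric operator on $i\g$ by $\Sigma(A)=\E[\langle\Delta,A\rangle\Delta]$. By (b), $e^{tK}\Delta e^{-tK}$ has the same distribution as $\Delta$ for all real $t$. Conjugation by $e^{tK}$ therefore fixes $M$ and, being an isometry, commutes with $\Sigma$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:inv}
[K,M]=0\,,\qquad \Sigma([K,A])=[K,\Sigma(A)]\qquad(K\in\g,\ A\in i\g)\,.
\end{equation}

\medskip\noindent\emph{Mean.}
By Eq.~\eqref{eq:inv}, $M$ lies in $i\g_k$, and by Eq.~\eqref{eq:delta} it is orthogonal to $i\g_k$. So $M=0$, and $\E[\ell]=\Tr[\rho_{\g_k}O_{\g_k}]$.

\medskip\noindent\emph{Variance.}
The eigenspaces of $\Sigma$ span $i\g$, and by Eq.~\eqref{eq:inv} each has the form $i\fa$ for an ideal $\fa$ of $\g$. Fix $j<k$. Since $\g_j$ is not central, one of these ideals satisfies
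\begin{equation}\label{eq:key}
0\neq[\g_j,\fa]\subseteq\g_j\cap\fa\,.
\end{equation}
Then $\g_j\cap\fa$ is a nonzero ideal of the simple algebra $\g_j$, so $\g_j\subseteq\fa$. That is, $\Sigma$ multiplies every vector of $i\g_j$ by one number $\lambda_j$. Summing over an orthonormal basis $\{B_a\}$ of $i\g_j$, we find
\begin{equation}\label{eq:trace}
\lambda_j\dim(\g_j)=\sum_a\langle B_a,\Sigma(B_a)\rangle=\E[\PC_{\g_j}(\Delta)]=\PC_{\g_j}(O)\,.
\end{equation}
Finally, $\Sigma$ vanishes on $i\g_k$ because $\Delta_{\g_k}=0$. Therefore,
\[
\Var[\ell]=\E\bigl[\langle\rho_\g,\Delta\rangle^2\bigr]
=\langle\rho_\g,\Sigma(\rho_\g)\rangle
=\sum_{j=1}^{k-1}\lambda_j\PC_{\g_j}(\rho)
=\sum_{j=1}^{k-1}\frac{\PC_{\g_j}(\rho)\,\PC_{\g_j}(O)}{\dim(\g_j)}\,.\qedhere
\]
\end{proof}

\end{document}
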